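# Adaptive Lookahead Without the Optimal Value: Stochastic Planning That Is Instance-Optimal up to a Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that knows the optimal value function can look ahead deeply in the few states that need it and stop early elsewhere. We show that this knowledge is worth at most a polynomial. We construct one planner that uses only a simulator and an optimistic bound on the value, which may be the trivial bound. Suppose that some correct tree-search planner estimates the optimal value of a given MDP to accuracy $\epsilon$ with $c$ simulator calls. It may be designed for that MDP and receive the optimal value function as advice. Then our planner reaches accuracy $4\epsilon$ on that MDP with $((c+1)/\epsilon)^C$ calls. The exponent $C$ is an absolute constant: it does not depend on the discount factor or on the number of states, actions or successors. The result is a stochastic counterpart, up to a polynomial, of the optimality of A\*. The proof replaces the choice of lookahead depths by a stopping problem with random offers, and evaluates that problem by deleting almost all of its decisions.

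## 1 Introduction

Multi-step lookahead improves decisions, but a full search tree grows exponentially with its depth. Rosenberg et al. (2023) therefore proposed to choose the depth separately in each state. Their algorithms, TLPI and QLPI, search deeper where the current estimate is far from the optimal value $V^\star$, and so they take an approximation of $V^\star$ as input. They asked whether depths can be chosen without prior knowledge, and whether an adaptive horizon can always beat the best fixed one.

We study the question behind both of these: *can one planner, with no knowledge of the problem, compete on every problem with every other way of allocating lookahead?* We ask it for simulator-based tree search, which is the expensive inner step of such methods.

For deterministic systems the answer is classical. Up to ties, A\* expands only nodes that every correct algorithm must expand (Dechter and Pearl 1985), and optimistic planning is its discounted version (Hren and Munos 2008). With random transitions, an action can have too many successors to list, and each sampled successor starts a new planning problem.

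Several approaches address this difficulty (Table 1). Sparse sampling is quasi-polynomial in $1/\epsilon$ (Kearns, Mansour, and Ng 2002). Multilevel Monte Carlo is polynomial for a fixed depth (Syed and Wang 2023), and for a fixed discount and number of actions (Beck et al. 2023), but these bounds do not adapt to the instance. The instance-dependent bounds of Buşoniu and Munos (2012), Szörényi, Kedenburg, and Munos (2014) and Jonsson et al. (2020) require a bounded number of successors. TrailBlazer (Grill, Valko, and Munos 2016) removes this requirement, but its instance-dependent exponent can be infinite. To our knowledge, no planner for general stochastic transitions was known to be polynomially competitive with the best planner for each instance.

| Algorithm | Requirement | Guarantee |
|---|---|---|
| A\* | deterministic transitions | optimal on each instance, up to ties |
| TLPI, QLPI | approximation of $V^\star$ | cheaper policy iteration steps |
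| Sparse sampling | simulator | $(1/\epsilon)^{O_{A,\gamma}(\log(1/\epsilon))}$ |
| Beck et al. | simulator | $(1/\epsilon)^{O_{A,\gamma}(1)}$ |
| TrailBlazer | simulator | $\tilde O(\epsilon^{-2-d})$, with $d$ possibly infinite |
| OBL (this paper) | simulator | $((c+1)/\epsilon)^{C}$ on each instance |

*Table 1: Summary of guarantees. Here $A$ is the number of actions, $\gamma$ is the discount factor, and $c$ is the cost on the given instance of any correct planner of accuracy $\epsilon/4$.*

Our planner, Offer-Based Lookahead (OBL), never selects a depth explicitly. At every node, it lets the agent stop and collect the value that a randomly chosen cheaper planner assigns to the *worse* action. These offers raise the value only slightly when a small lookahead tree exists. They also make nearly all decisions redundant, which allows the value to be estimated in polynomial cost.

We make three contributions. First, OBL gives a bound as tight as that of any state-dependent lookahead tree, at a cost polynomial in the size of that tree (Theorem 4.4). Second, every correct planner must pay for such a tree, so OBL is instance-optimal up to a polynomial (Theorems 5.1 and 5.2). Third, a variant stops by itself and returns a certified policy (Theorem 5.3). The exponent in our proofs is enormous, so these are results about complexity and we report no experiments.

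## 2 Preliminaries

An MDP $\mathcal M$ has countably many states, $A\ge2$ actions and a discount factor $\gamma\in(0,1)$. Each pair $(s,a)$ has a countably supported distribution of the reward and next state $(r,s')$. Rewards lie in $[0,1-\gamma]$, so the optimal values $V^\star$ and $Q^\star$ lie in $[0,1]$.

The MDP comes with a *heuristic* $\bar V$, with values in $[0,1]$, that is consistent:
$$\bar V(s)\ge \mathbb E[r+\gamma \bar V(s')\mid s,a]\qquad\text{for all }s,a .$$
Consistency implies $\bar V\ge V^\star$. The choice $\bar V\equiv1$ is always consistent and expresses no prior knowledge.

### 2.1 Planners

A planner starts with a handle to a state $s$. A *simulator call* takes a handle and an action, and returns a sampled reward and a fresh handle to the next state. Each handle displays the heuristic value and a *label* attached to its state. Labels are arbitrary, and different states may share a label.

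**Definition 2.1.** A planner is *$\epsilon$-correct* if, for every MDP, consistent heuristic, labeling and start state $s$, it returns $V^\star(s)$ within $\epsilon$ with probability at least $3/4$. Its *cost* on an instance is its expected number of calls.

On a particular instance, the labels may reveal $V^\star$, the best depths, or the entire MDP. A correct planner may use this advice to save work, but it must remain correct when the advice is false. This follows the treatment of untrusted hints by Grossman, Komargodski, and Naor (2020). OBL ignores the labels.

The model describes tree search: a planner cannot assume that two different histories lead to the same state.

### 2.2 Lookahead Trees

Fix a start state $s$. A *node* is a history $y=(s_0,a_0,r_0,\dots,s_t)$ with $s_0=s$. Its *weight* $p(y)$ is the product of its transition probabilities. Define
$$U(y)=\sum_{i<t}\gamma^ir_i+\gamma^t\bar V(s_t),\qquad V(y)=\sum_{i<t}\gamma^ir_i+\gamma^tV^\star(s_t).$$
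Write $\mathbb E_{y,a}$ for the expectation over the next node $y'$. Then
$$0\le V\le U\le 1,\qquad V(y)=\max_a\mathbb E_{y,a}V(y'),\qquad U(y)\ge\max_a\mathbb E_{y,a}U(y').$$

**Definition 2.2.** A *lookahead tree* is a set $\mathcal T$ of nodes that is closed under taking ancestors and has finite *size*
$$N(\mathcal T)=A\sum_{y\in\mathcal T}p(y).$$
Its *optimistic value* $V_{\mathcal T}(y)$ is the supremum, over policies started at $y$, of the expected value of $U$ at the first node outside $\mathcal T$.

A lookahead tree is an arbitrary history-dependent choice of depth. Its size counts the calls made if each action at each node of $\mathcal T$ is sampled *once*, so it does not grow with the number of successors. A fixed depth $h$ gives size $\Theta(A^h)$. We always have $V\le V_{\mathcal T}\le U$.

## 3 Motivating Example

The following is a stochastic relative of the chain of Rosenberg et al. (2023).

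**Example 3.1 (Noisy chain).** There are two actions. In each chain state $s$, one action leads to a random new chain state, and the planner is not told which action this is. The other enters a side region. There, after $D(s)$ steps, every path reaches an absorbing state whose heuristic is exact. Rewards are arbitrary, and $\mathbb E\,2^{D(s_t)}\le B$ at every step $t$ of the chain.

Let $H$ be the least integer with $\gamma^H\le\epsilon$. The first $H$ steps of the chain, together with their side regions, form a tree with $V_{\mathcal T}(s)\le V^\star(s)+\epsilon$ and size $O(HB)$. The fixed-depth tree has size $\Theta(2^H)$.

Two obstacles stand in the way of a cost polynomial in $HB$. First, the planner has to find the small tree, although the depth that one action needs depends on the unknown value of the other. Second, even a known tree is hard to evaluate. With one sample per action, the planner chooses actions after seeing their outcomes and overestimates the value. With $w\ge2$ samples per action, the chain alone costs $w^H$ calls. The next two subsections remove these obstacles in turn.

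## 4 Offer-Based Adaptive Lookahead

We first reduce to two actions. Replace each node by a sequence of $A-1$ binary choices that share its value of $U$ and are joined by deterministic transitions. A lookahead tree then has total node weight at most $N(\mathcal T)$, and all values at the original nodes are unchanged.

### 4.1 The Offer Problem

**Definition 4.1.** For $k\le0$, set $Q_k(y,a)=U(y)$. For every $k$, let
$$b_k(y)=\min\{Q_k(y,1),Q_k(y,2)\}.$$
For $k\ge1$, *problem $k$* is the following. At each visited node $y$, an independent index $I\ge1$ is drawn with $\Pr(I=i)=2^{-i}$. After seeing $I$, the agent either moves on with an action or stops and receives the *offer* $b_{k-I}(y)$. It must stop almost surely. Let $Q_k(y,a)$ be the optimal expected payoff after the move $(y,a)$.

By induction, offers never exceed $U$, and $U$ is a supermartingale under every policy. Stopping is therefore optimal when $I\ge k$. Thus problem $k$ is effectively discounted, and its Bellman equations are
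$$v_k(y,I)=\max\{b_{k-I}(y),\,Q_k(y,1),\,Q_k(y,2)\},\qquad Q_k(y,a)=\mathbb E_{y,a}\,v_k(y',I').$$
Let $W_k(s)=\max_aQ_k(s,a)$, evaluated at the root.

**Lemma 4.2.** *We have $Q_k\le Q_{k-1}$ for all $k$. For every $k\ge1$ and every lookahead tree $\mathcal T$,*
$$V^\star(s)\le W_k(s)\le V_{\mathcal T}(s)+2\,(3/4)^kN(\mathcal T).$$

*Proof sketch.* An offer is a minimum over the two actions, so its error can be charged to the action with the smaller subtree in $\mathcal T$. Appendix A.1 gives the induction. ∎

The definition of $W_k$ does not mention $\mathcal T$, so one function competes with all trees. The recursion on the smaller subtree is in the spirit of the rank of Ehrenfeucht and Haussler (1989). The geometric mixture of budgets recalls the restart schedules of Luby, Sinclair, and Zuckerman (1993).

### 4.2 Evaluating the Offer Problem

Fix $k$ and $\epsilon$, and write $Q=Q_k$ and $v=v_k$. A *position* is a pair $(y,I)$. A *filter* is a randomized rule with memory that labels positions as they are reached:

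- at an *open* position, the agent chooses freely;
- at a *closed* position, it must play an action named by the filter;
- at a *final* position, it must take the offer.

Open and final positions are *visible*. A *jump* simulates the play from a move to the next visible position. OBL refines a filter repeatedly, until a nearly optimal play sees only a constant number of positions. Below, $d_*$ is a large absolute constant.

> **Algorithm 1: OBL$(y,a,k,\epsilon)$**
>
> 1. If $k\le0$, return $U(y)$. If $\epsilon\ge1$, return $0$.
> 2. Set $d=\max\{k,\lceil\log_2(1/\epsilon)\rceil,d_*\}$. Let $F$ make a position final if $I>d$, and open otherwise.
> 3. While $d\ge d_*$, set $F\leftarrow\mathrm{Refine}(F,d)$ and then $d\leftarrow\lceil17d/18\rceil$.
> 4. Estimate the value of the move $(y,a)$ by sparse sampling of constant depth and width, using jumps of $F$ and their control variates (Appendix A.2).

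> **Algorithm 2: Refine$(F,d)$**
>
> Set $R=2^d$, $\theta=\epsilon/R$, $\delta=\epsilon R$, $\ell=R^7$ and $m=R^2$. The new filter $F'$ keeps the closed and final labels of $F$. At a position $(y,I)$ that $F$ leaves open, it does the following.
>
> 1. Estimate $Q_{k-d}(y,1)$, $Q_{k-d}(y,2)$ and $x=b_{k-\max(I,d)}(y)$ within $\theta$. The *default* $a^+$ is the action with the larger estimate, and $a^-$ is the other action. The position is a *tie* if the two estimates differ by at most $3\theta$. It is *firm* if $I\ge d$.
> 2. Estimate $Q(y,a^+)$ within $\delta$. The position is *steep* if $\hat x-\hat Q(y,a^+)\ge3\delta$.
> 3. The $F$-visible positions are grouped into *blocks*. A position is an *endpoint* if it is $F$-final, a tie, steep, or the $\ell$-th of its block. Otherwise it is *interior*. A new block begins after the initial move, after an endpoint, and after a non-default move. Make firm ties final, and leave the other $F$-open endpoints open.
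> 4. At an interior position, a *continuation* is an independent simulation of the rest of the block under default moves. Let $\mu$ be the mean of a $\delta$-accurate estimate of $v$ at its endpoint. Estimate $\mu$ within $\theta$, and define the *level* $z=\lfloor(\hat x-\hat\mu)/\theta\rfloor$.
> 5. If $z<-3R^2$ (*low*), close the position with action $a^+$. If $z>9R^2$ (*high*), leave it open.
> 6. Otherwise, let $q$ be the probability that a continuation has no firm interior position of level $z$. Estimate $q$ within $1/m$. *Mark* the position if $\hat q\ge2/m$, or if one of $m$ fresh continuations has no such position. Leave marked positions open, and close the others with action $a^+$.

Values of $Q_j$ are estimated by recursive calls to OBL. Continuations use only steps 1–3 when estimating $\mu$, and only steps 1–4 in step 6.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for $k\ge1$ and $\epsilon\in(0,1)$, OBL makes at most $(2^k/\epsilon)^C$ simulator calls and returns $Q_k(y,a)$ within $\epsilon$ with probability at least $3/4$.*

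*Proof sketch.* Away from ties, leaving the default path is worth at most $x$, and at a firm position $x$ is actually offered. An agent that is denied its choice can therefore wait for a later firm position of the same level. The marking rule keeps enough positions open for this wait to succeed. Because $\mu$ is a martingale, waiting loses almost nothing.

A refinement reduces the number of visible positions from $R^{18}$ to $R^{17}$. It makes $\mathrm{poly}(R)$ recursive calls. Each call either asks for an accuracy $R$ times coarser, or has $k$ smaller by $\log_2R$. This recursion has a polynomial solution. The full proof is in Appendix A.2. ∎

The proof draws on three classical ideas: multilevel variance reduction (Giles 2008), martingale corrections in stopping problems (Rogers 2002; Haugh and Kogan 2004), and the compensator of a last passage time (Azéma 1972).

Estimating both root actions, with medians of a constant number of runs, and applying Lemma 4.2 gives the following.

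**Theorem 4.4.** *With $(2^k/\epsilon)^{O(1)}$ calls, OBL returns $\hat V$ such that, with probability at least $3/4$,*
$$V^\star(s)-\epsilon\ \le\ \hat V\ \le\ \inf_{\mathcal T}\bigl\{V_{\mathcal T}(s)+2\,(3/4)^kN(\mathcal T)\bigr\}+\epsilon .$$

In Example 3.1, this gives accuracy $3\epsilon$ with $(HB/\epsilon)^{O(1)}$ calls.

## 5 Instance Optimality

Lookahead trees might seem a narrow class of competitors. The next result shows that every correct planner pays for one.

**Theorem 5.1.** *If an $\epsilon$-correct planner has cost $c$ on $(\mathcal M,s)$ under some labeling, then there is a lookahead tree with $N(\mathcal T)\le10c$ and $V_{\mathcal T}(s)\le V^\star(s)+2\epsilon$.*

*Proof sketch.* Keep the nodes that the planner queries often relative to their weight. If the optimistic value of this tree were too high, we could plant rewards on its boundary without the planner noticing. See Appendix A.3. ∎

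Combining the last two theorems gives our main result.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Given $\epsilon\in(0,1/2]$ and a budget of $n$ calls, run OBL with the largest $k$ that the bound of Theorem 4.4 allows. On every instance on which some $\epsilon$-correct planner has cost $c$, the output is within $4\epsilon$ of $V^\star(s)$ with probability at least $3/4$, provided that*
$$n\ge\bigl((c+1)/\epsilon\bigr)^C .$$

*Proof.* Such a budget allows a $k\ge1$ with $20c\,(3/4)^k\le\epsilon$. Apply Theorem 4.4 to the tree of Theorem 5.1. ∎

**Stopping without a budget.** Theorem 5.2 does not say when the budget was large enough. At a single start state, no planner can tell, for the same reason that A\* is optimal only up to ties.

To see this, take $\bar V\equiv1$, $\gamma=1-1/h$ with $h\ge2$, and $\epsilon=1/10$. Consider a deterministic binary tree that pays the maximal reward up to depth $h$. After that, one leaf keeps paying and the others pay nothing. With advice, $O(h)$ calls verify the good path. Without advice, excluding the case in which no leaf pays takes $\Omega(2^h)$ calls.

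The obstacle disappears when planners are compared by their cost at the worst state of the given MDP. This is the natural measure for a planner that is called at every step of an episode.

**Theorem 5.3.** *There is a planner that, given $\epsilon\in(0,1/2]$, stops almost surely on every MDP. With probability at least $3/4$, it returns $V^\star(s)$ within $\epsilon$ and a policy that is $\epsilon$-optimal from $s$. If some $((1-\gamma)\epsilon/40)$-correct planner has cost at most $\bar c$ at every state of $\mathcal M$, then our planner has cost at most*
$$\left(\frac{A(\bar c+1)}{(1-\gamma)\epsilon}\right)^{O(1)}$$
*on $\mathcal M$. The same bound holds for the expected cost of computing an action of the returned policy.*

The proof, in Appendix A.4, increases $k$ until rollouts of the greedy policy confirm the upper bound $W_k$.

**An explicit bound.** For a node $y$ of depth $t$, let
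$$\Delta(y)=\sum_{i<t}\gamma^i\bigl(V^\star(s_i)-Q^\star(s_i,a_i)\bigr).$$

**Corollary 5.4.** *Suppose that, for every $t$, the depth-$t$ nodes with $\Delta(y)\le\gamma^t$ have total weight at most $B\kappa^t$, where $B,\kappa\ge1$. Then, for $\epsilon\le1/2$, OBL reaches accuracy $3\epsilon$ with*
$$\bigl(AB/(1-\gamma)\bigr)^{O(1)}\,(1/\epsilon)^{O(1+\log\kappa/\log(1/\gamma))}$$
*calls, for any number of successors.*

*Proof.* Let $\mathcal T$ be the largest ancestor-closed set of nodes with $U(y)-V(y)>\Delta(y)+\epsilon$. Under every policy, $V+\Delta$ is a martingale, so $V_{\mathcal T}(s)\le V^\star(s)+\epsilon$. Since $U-V\le\gamma^t$, every node of $\mathcal T$ has $\gamma^t>\epsilon$ and $\Delta(y)\le\gamma^t$. Hence $N(\mathcal T)\le AB\sum_{t:\gamma^t>\epsilon}\kappa^t$, and Theorem 4.4 applies. ∎

The tree in this proof searches deeper where the heuristic is far from $V^\star$, much as TLPI does. OBL competes with it without seeing $V^\star$.

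## 6 Discussion

For tree search, both questions of Rosenberg et al. (2023) have positive answers up to a polynomial. Depths can be allocated with no prior knowledge. The resulting planner is never more than polynomially worse than any fixed or state-dependent horizon, and it can be exponentially better than a fixed one.

Two limitations remain. We have not tried to reduce the exponent, and we do not know whether a cost of $c\cdot\mathrm{poly}(1/\epsilon)$ is possible. The comparison also excludes planners that can rely on recognizing repeated states. Such planners can be exponentially faster on small state spaces, and a similar theorem for them would need a different measure of size.

## A Proofs

### A.1 Proof of Lemma 4.2

**Monotonicity and the lower bound.** Put $v_j=U$ for $j\le0$. For every $j$,
$$v_j(y,I)\ge Q_j(y,a)\ge\mathbb E_{y,a}v_j(y',I'),$$
so $v_j$ is a bounded supermartingale under every policy. By induction on $k$, the offers of problem $k$ satisfy $b_{k-I}\le b_{k-1-I}\le v_{k-1}$. Optional stopping gives $Q_k\le Q_{k-1}$.

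An agent that plays optimally for the MDP and stops at the first index $I\ge k$ receives $U\ge V$. Hence $W_k(s)\ge V^\star(s)$.

**The upper bound.** Let $n(y)=0$ outside $\mathcal T$. Inside $\mathcal T$, let $n(y)$ be the total weight, relative to $y$, of $y$ and its descendants in $\mathcal T$. Then $n(y)=1+n_1+n_2$, where $n_a=\mathbb E_{y,a}n(y')$. Put
$$c_k=2(3/4)^k,\qquad G_k(y)=\mathbb E_Iv_k(y,I).$$
We show by induction on $k\ge1$ that $G_k\le V_{\mathcal T}+c_kn$. Outside $\mathcal T$ this holds because $G_k\le U=V_{\mathcal T}$.

Let $\zeta=\sup_y(G_k-V_{\mathcal T}-c_kn)_+\le1$. Fix $y\in\mathcal T$ and assume, by symmetry, that $n_1\ge n_2$. Since $\mathbb E_{y,a}V_{\mathcal T}(y')\le V_{\mathcal T}(y)$, both moves are worth at most $V_{\mathcal T}(y)+c_kn_1+\zeta$.

If $I<k$, the induction hypothesis bounds the offer by $Q_{k-I}(y,2)\le V_{\mathcal T}(y)+c_{k-I}n_2$. Therefore
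$$v_k(y,I)\le V_{\mathcal T}(y)+c_kn_1+(c_{k-I}-c_k)n_2+\zeta .$$
If $I\ge k$, which has probability $2^{1-k}\le c_k$, then $v_k(y,I)\le1$. Since $\mathbb E(4/3)^I=2$, we have $\mathbb E(c_{k-I}-c_k)=c_k$. Averaging over $I$ gives
$$G_k(y)\le V_{\mathcal T}(y)+c_k(1+n_1+n_2)+(1-2^{1-k})\zeta .$$
Thus $\zeta\le(1-2^{1-k})\zeta$, so $\zeta=0$. At the root, $W_k\le G_k$ and $n\le N(\mathcal T)$. ∎

### A.2 Proof of Theorem 4.3

The symbol $\lesssim$ and the constants $C_1,C_2$ are absolute and do not depend on $d_*$. We take $R_*=2^{d_*}$ sufficiently large.

We analyze an *idealized* execution, in which any estimate of $Q_j$, $\mu$ or $q$ that misses its tolerance is replaced by the exact value. The quantities $\mu$ and $q$ refer to idealized continuations. The real and idealized executions agree until the first replacement, whose probability we bound at the end.

A *strategy* for a filter is any randomized, non-anticipating way of playing that obeys the filter. It may use the indices and the filter's memory. The *drop* at a position is $v(y,I)-Q(y,a)$ if the move $a$ is played, and $v(y,I)-b_{k-I}(y)$ if the agent stops. Drops are nonnegative.

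All our filters refine the initial one, which ends the play within a geometric time. Optimal strategies therefore exist. By the Bellman equations, the *loss* of a strategy after a move $(y,a)$ satisfies
$$L:=Q(y,a)-\mathbb E[\text{payoff}]=\mathbb E[\text{sum of all later drops}].\tag{1}$$

**Definition A.1.** Let $R=2^d$. A filter is *$(d,e)$-good* if it has the four properties below. In (G2) and (G4), a move means the initial move or a move at an open position, with any reachable memory.

- **(G1)** The filter uses each index $I$ of the play only through $\max(I,d)$.
- **(G2)** After each move, some strategy has loss at most $e$. The drop at each final position is at most $e$.
- **(G3)** From the initial move, a strategy with loss $L$ sees at most $R^{18}(1+L/\epsilon)$ visible positions in expectation.
- **(G4)** A jump from a move $(y,a)$ to $(y',I')$ also returns a control variate $\xi$ with $\mathbb E\xi=0$ and $\|v(y',I')+\xi-Q(y,a)\|_2\le\epsilon R^2$.

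The control variate of a jump is not part of the history of that play, and it may depend on $I'$. Two consequences of (G2) will be used. The optimal filtered value at a visible position is at least $v-e$. Also, every jump satisfies
$$0\le Q(y,a)-\mathbb E\,v(y',I')\le e.\tag{2}$$

The initial filter is $(d,0)$-good. Indeed, stopping is optimal when $I>d\ge k$, the expected length of a play is at most $R$, and $\xi=0$ works because $\epsilon R^2\ge1$.

**Lemma A.2.** *Let $F$ be $(d,e)$-good, with $d\ge d_*$ and $e\le\epsilon$. Then $F'=\mathrm{Refine}(F,d)$ is $(d',e+50\epsilon/R)$-good, where $d'=\lceil17d/18\rceil$.*

*Proof.* The new filter uses only $\max(I,d)$ and whether $I\ge d$. Since $d'\le d-1$, it satisfies (G1).

**Basic facts.** We record five consequences of the construction.

(a) Condition on the past, on the current $F$-open node, on $\max(I,d)$, and on all estimates and simulations made there. The position is then firm with probability at least $1/R$. This follows from (G1) and $\Pr(I=d\mid I\le d)\ge2^{-d}$. At a firm position, the offer equals $x$.

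(b) At a non-tie, $Q_{k-d}(y,a^+)\ge Q_{k-d}(y,a^-)+\theta$. By monotonicity,
$$Q(y,a^-)\le Q_{k-d}(y,a^-)=b_{k-d}(y)\le x,$$
and the offer is also at most $x$.

(c) At a firm tie, the offer is at least $b_{k-d}(y)\ge\max_aQ(y,a)-5\theta$. Stopping there has drop at most $5\theta$.

(d) At a steep position, $x-Q(y,a^+)\ge\theta$. At an interior position, $x-Q(y,a^+)\le5\delta$, so by (b) the default move has drop at most $5\delta$.

(e) At an interior position, let $\Gamma=Q(y,a^+)-\mathbb E\,v(\text{endpoint})$ under default moves. This is the expected sum of the drops strictly between the position and the endpoint. By (2) and (d), $0\le\Gamma\le6\delta\ell$. Moreover, $\mu$ is within $\delta$ of $Q(y,a^+)-\Gamma$. Since $\delta=R^2\theta$, it follows that:

- a low position has $x-\mu<-2\delta$, and hence $x<Q(y,a^+)-e$;
- a high position has $x-\mu\ge8\delta$, and hence $\Gamma\ge2\delta$;
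- any other interior position has $x-\mu\le10\delta$.

**Bounding the loss.** Let $e'\le1$ be the least number for which $F'$ satisfies (G2). By (c), final positions have drop at most $\max(e,5\theta)$.

After a move, follow an optimal strategy for $F$ until it first conflicts with $F'$. We bound the conditional loss caused by this one conflict. A conflict at a firm tie costs at most $5\theta$. There is no conflict at a low position, because the default has $F$-value at least $Q(y,a^+)-e>x$, while the other options are worth at most $x$.

The remaining case is a position closed in step 6, where the optimal $F$-value is at most $x$. Let $z$ be its level. From there, play default moves and stop at the first marked firm interior position of level $z$. If the endpoint comes first, call this a *failure* and continue optimally for $F'$.

We claim that failure has probability at most $4/m$. The current position is unmarked, so the probability that no later firm interior position has level $z$ is $q\le3/m$. Otherwise, let $u_1,u_2,\dots$ be these later positions. Let $q_i$ be the value of $q$ at $u_i$, and let $\omega_i\ge1-(1-q_i)^m$ be its marking probability. Given that the wait reaches $u_i$, the probability that $u_i$ is unmarked and is the last such position equals
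$$(1-\omega_i)q_i\le q_i(1-q_i)^m\le\omega_i/m .$$
The wait ends at $u_i$ with conditional probability $\omega_i$, so $\sum_i\mathbb E[\omega_i\mathbf 1\{\text{the wait reaches }u_i\}]\le1$. The claim follows.

Under default moves, the successive values of $\mu$ form a bounded martingale whose terminal value is an estimate of $v$ at the endpoint. Let $\mu_{\rm end}$ be its value when the wait ends.

- On success the two levels agree, so the payoff is at least $\mu_{\rm end}+(x-\mu)-5\theta$.
- On failure the value is at least $\mu_{\rm end}-\delta-e'$, which by (e) is at least $\mu_{\rm end}+(x-\mu)-11\delta-e'$.

By optional stopping, waiting is worth at least $x-5\theta-4(11\delta+e')/m$. Since $\delta/m=\theta$,
$$e'\le e+49\theta+4e'/R^2 .$$
This first gives $e'\le3\epsilon$, and then $e'\le e+50\theta$.

**Bounding the number of visible positions.** Fix a strategy for $F'$ with loss $L$. Put $\Lambda=1+L/\epsilon$, so that $L/\theta\le R\Lambda$. All counts below are expectations and concern $F$-visible positions.

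*Ties.* A firm tie ends the play, so by (a) there are at most $R$ ties.

*Costly moves.* Call a move $a$ *costly* if $x-Q(y,a)\ge\theta$. Call an $F$-open position *rich* if $x-\max_aQ(y,a)\ge\theta/2$. At a firm rich position, the strategy either stops or incurs a drop of at least $\theta/2$. By (1) and (a), there are at most $R(1+2L/\theta)$ rich positions. A costly move at any other position has drop at least $\theta/2$. Hence there are $\lesssim R^2\Lambda$ costly moves.

*Deviations.* A *deviation* is a move $a^-$ at a non-tie. There are none if $k\le d$, since then every $F$-open position is a tie. At the first deviation that is not costly, (b) gives
$$Q_{k-d}(y,a^-)<Q(y,a^-)+\theta .$$
From then on, $v_{k-d}$ is a supermartingale that dominates the payoff. By (b), each further deviation decreases it by at least $\theta$ in conditional expectation. Its total expected decrease is at most $\theta$ plus the remaining loss. So at most $1+L/\theta$ deviations follow. Together with the costly ones, there are $\lesssim R^2\Lambda$ deviations.

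*Blocks.* At a steep non-tie, the strategy stops, deviates, or makes a costly move. By (G3) for $F$, the number of blocks, and hence of endpoints, is therefore
$$\lesssim R^{18}\Lambda/\ell+R^2\Lambda\lesssim R^{11}\Lambda .$$

*Marked positions.* An actual block is an initial segment of a block played with default moves, so it suffices to count marks in the latter. Fix a level $z$. At most one firm interior position of that level is the last one, so
$$\mathbb E\sum q\,\mathbf 1\{\text{firm, level }z\}\le1,$$
where the sum runs over the interior positions of the block. The number $q$ does not depend on whether the current position is firm. By (a), $\mathbb E\sum q\,\mathbf 1\{\text{level }z\}\le R$.

A position is marked with probability at most $\mathbf 1\{q\ge1/m\}+mq\le2mq$. There are $12R^2+1$ relevant levels, so a block has $\lesssim R^5$ marks, conditionally on the past at its start. The total is $\lesssim R^{16}\Lambda$.

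*High positions.* Couple the actual play with default play until the first *departure*, meaning a stop or a deviation at an interior position. By (d) and (e), the expected default drops from a departure onward are at most $7\delta\ell$. Thus, conditionally on the history at any interior position,
$$\Gamma\le\mathbb E[\text{later actual drops in this block}]+7\delta\ell\,\Pr(\text{departure in this block}).$$
Now sum over all interior positions. Each drop and each departure is counted at most $\ell$ times, and there are $\lesssim R^2\Lambda$ departures. High positions have $\Gamma\ge2\delta$, so their number is
$$\lesssim\ell L/\delta+\ell^2R^2\Lambda\lesssim R^{16}\Lambda .$$

Every $F'$-visible position is an endpoint, marked or high. Their total is at most $R^{17}\Lambda\le(2^{d'})^{18}\Lambda$, which proves (G3).

**Bounding the variance.** A jump of $F'$ from $(y,a)$ consists of at most $\ell$ jumps of $F$, joined at interior positions. Let $\hat v$ estimate $v(y',I')$ within $\delta$. Let $Y$ be $\hat v$ plus the control variates of these $F$-jumps.

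The difference $Y-Q(y,a)$ telescopes into at most $\ell$ terms of the form in (G4), minus the drops at the joining positions, plus $\hat v-v$. By (d),
$$\|Y-Q(y,a)\|_2\le\ell(\epsilon R^2+5\delta)+\delta\le2\epsilon R^9,\qquad\mathbb EY=\mathbb E\hat v.\tag{3}$$

Let $\bar Y$ be the average of $4R^{16}$ independent copies of $Y$, and define $\xi'=\bar Y-\hat v$. Then $\mathbb E\xi'=0$, and $\bar Y$ has standard deviation at most $\delta$. By (2) for $F'$, we have $|\mathbb EY-Q(y,a)|\le\delta+e'\le2\delta$. Hence
$$\|v(y',I')+\xi'-Q(y,a)\|_2\le4\delta\le\epsilon\,(2^{d'})^2 .$$
This proves (G4) and the lemma. ∎

The bound (3) holds equally for a continuation. We therefore estimate $\mu$ by a median of means of the corresponding variables $Y$. Accuracy $\theta$ then requires only $\mathrm{poly}(R)$ continuations per mean, however small $\epsilon$ is.

**Solving the last filtered problem.** Let $d_0>d_1>\cdots$ be the parameters passed to Refine, and let $R_i=2^{d_i}\ge R_*$. Their errors sum to at most $100\epsilon/R_*\le\epsilon/10$, so Lemma A.2 applies at every stage. The last filter satisfies (G2) with $e=\epsilon/10$, and the bounds in (G3) and (G4) with $R=R_*$.

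Truncate the play at its $h$-th visible position, where $h=100R_*^{18}$. Pay $\hat v-2\epsilon$ there, where $\hat v$ estimates $v$ within $2\epsilon$. This payoff lies in $[v-4\epsilon,v]$, so the truncated value at every visible position lies in $[v-5\epsilon,v]$.

By (G3) and Markov's inequality, an optimal strategy reaches the truncation with probability at most $0.011$. The truncated value of the initial move is therefore within $\epsilon/5$ of $Q(y,a)$.

We estimate this value by sparse sampling of width $w=8^h$. For a move, average over $w$ independent jumps the estimated value of the next position plus $\xi$. For a position, take the maximum over its permitted options, with the offer estimated within $\epsilon/\sqrt w$.

Put $\sigma=\epsilon(R_*^2+6)/\sqrt w$. By (G4), the largest mean absolute error $E_j$ of a move with $j$ levels remaining satisfies $E_1\le\sigma$ and $E_{j+1}\le2E_j+\sigma$. Thus $E_h\le2^h\sigma\le\epsilon/10$. By Markov's inequality, the idealized output is within $\epsilon$ of $Q(y,a)$ with probability at least $7/8$.

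This step uses at most $K=(4w)^{h+1}$ jumps and estimates, and $\log K\lesssim R_*^{36}$.

**Bounding the failure probability.** Using medians, let each estimate of the last step fail with probability at most $1/(16K)$. Let each estimate of refinement $i$ fail with probability at most $\exp(-R_i)/K$. The latter requires $\lesssim R_i^{36}$ repetitions.

A jump of the filter produced by refinement $i$, including all its side simulations, then uses at most $R_i^{C_1}$ estimates, recursive calls and jumps of the preceding filter. Since $d_{i+1}\le35d_i/36$, we have $\prod_{j\ge i}R_j\le R_i^{36}$. The whole execution therefore performs at most $KR_i^{C_2}$ operations belonging to refinement $i$, where $C_2=36C_1$.

The probability of any replacement is at most
$$\frac1{16}+\sum_iR_i^{C_2}\exp(-R_i)\le\frac18 .$$
So the real execution succeeds with probability at least $3/4$, provided that the recursive calls do. Each recursive call either decreases $k$, or keeps $k$ and at least doubles $\epsilon$. Correctness follows by induction.

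**Bounding the number of simulator calls.** Let $T(k,\epsilon)$ be the largest number of calls made at accuracy $\epsilon$ for any problem $j\le k$. It is zero if $k\le0$ or $\epsilon\ge1$. For a constant $K'$ that depends only on $d_*$,
$$\frac{T(k,\epsilon)}{K'}\le\Bigl(\frac{2^k}{\epsilon}\Bigr)^{C_2}+T(k,2\epsilon)+T\Bigl(k-1,\frac{\epsilon}{\sqrt w}\Bigr)+\sum_{d\ge d_*}2^{C_2d}\Bigl[T(k-d,2^{-d}\epsilon)+T(k,2^d\epsilon)\Bigr].$$
The first term counts the jumps of the initial filter, each of which makes at most one call. The next two come from the last step, and the sum covers the refinements.

We claim that $T(k,\epsilon)\le2^{\beta k}\epsilon^{-\alpha}$ for suitable $\beta>\alpha>C_2$. Substitute this bound on the right and divide by $2^{\beta k}\epsilon^{-\alpha}$. The result is at most
$$2^{C_2-\beta}+2^{-\alpha}+2^{-\beta}w^{\alpha/2}+\sum_{d\ge d_*}\Bigl(2^{(C_2+\alpha-\beta)d}+2^{(C_2-\alpha)d}\Bigr).$$
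Choosing first $\alpha$ and then $\beta$ large makes this at most $1/K'$, which closes the same induction. Both are absolute constants, and the theorem holds with $C=\beta$. ∎

### A.3 Proof of Theorem 5.1

Replace $\mathcal M$ by its tree of histories, copying heuristics and labels from the last state of each history. The planner's observations have the same distribution as before.

Let $\nu(y,a)$ be its expected number of calls at $(y,a)$. Let $\mathcal T$ be the largest ancestor-closed set of nodes that satisfy $\nu(y,a)\ge p(y)/10$ for every action $a$. Then
$$N(\mathcal T)\le10\sum_{y,a}\nu(y,a)=10c .$$

Suppose that $V_{\mathcal T}(s)>V^\star(s)+2\epsilon$. Choose a deterministic policy whose expected value of $U$ on leaving $\mathcal T$ exceeds $V^\star(s)+2\epsilon$. Let $\mathcal B$ be the set of nodes at which this policy can leave, so that $\sum_{y\in\mathcal B}p(y)=1$. Each $y\in\mathcal B$ has an action $a_y$ with $\nu(y,a_y)<p(y)/10$.

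Define $\mathcal M'$ by changing only these pairs. If $s_y$ is the last state of $y$, then $(y,a_y)$ pays $(1-\gamma)\bar V(s_y)$. It leads to a new absorbing state that has this same reward and has heuristic $\bar V(s_y)$. The heuristic remains consistent. The agent can now collect $U(y)$ at every $y\in\mathcal B$, so the optimal value of $\mathcal M'$ exceeds $V^\star(s)+2\epsilon$.

Couple the executions on $\mathcal M$ and $\mathcal M'$ until a changed pair is queried. This happens with probability at most $\sum_{y\in\mathcal B}\nu(y,a_y)\le1/10$. On $\mathcal M'$, the planner therefore returns at most $V^\star(s)+\epsilon$ with probability at least $3/4-1/10>1/4$. This contradicts $\epsilon$-correctness. ∎

### A.4 Proof of Theorem 5.3

Let $\eta=(1-\gamma)\epsilon/20$. By Theorem 4.3, medians and clipping, we can estimate $W_k$ at any state by a variable $\hat W_k\in[0,1]$ with mean absolute error at most $\eta$.

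Define a stationary randomized policy $\pi_k$ as follows. For each action, average $r+\gamma\hat W_k(s')$ over $\lceil(A/\eta)^2\rceil$ independent transitions. Play an action with the largest average.

In round $k=1,2,\dots$, estimate $W_k(s)$ by OBL and $V^{\pi_k}(s)$ by truncated rollouts. Make both estimates accurate within $\epsilon/8$, except with total probability $2^{-k^2-2}$. If the first exceeds the second by at most $3\epsilon/4$, return the first estimate and $\pi_k$. Round $k$ costs $(A2^k/\eta)^{O(1)}$ calls.

**Bounding the error.** With probability at least $3/4$, the estimates are accurate in all rounds. Since $V^{\pi_k}\le V^\star\le W_k$, the stopping test then guarantees that the returned value is $\epsilon$-accurate and that the policy is $\epsilon$-optimal from $s$.

**Bounding the number of simulator calls.** By Theorem 5.1 and Lemma 4.2, we have $W_k\le V^\star+2\eta$ at every state for all $k\ge k_0$, where $k_0=O(\log((\bar c+1)/\eta))$.

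For such $k$, each action average has bias at most $3\eta$ and standard deviation at most $\eta/A$. The expected largest error is at most $4\eta$, so the selected action has expected gap at most $8\eta$. Summing the discounted gaps gives $V^\star-V^{\pi_k}\le8\eta/(1-\gamma)$, and hence
$$W_k(s)-V^{\pi_k}(s)\le2\eta+\frac{8\eta}{1-\gamma}\le\frac\epsilon2 .$$
Round $k\ge k_0$ therefore stops except with probability $2^{-k^2-2}$. Summing over rounds gives expected cost $(A2^{k_0}/\eta)^{O(1)}$. The same sum bounds the expected cost of one action of the returned policy.

Finally, a finite $k_0$ exists for every MDP, because the full tree of depth $H$ with $\gamma^H\le\eta$ can be used in Lemma 4.2. The planner thus always stops almost surely. ∎
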